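\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ptot}{P_{\mathrm{tot}}}
\newcommand{\Pcap}{P_{\mathrm{cap}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Which Power-Cap Loops Keep AI Training Jobs Apart?\\
An Exact Sign Law for the Unaveraged Throttling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Roux Tardif modelled $N$ training jobs behind one power cap as two-level
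oscillators coupled by throttling. After linearizing and averaging, he obtained
a sign law for the coupling and a threshold for synchronization. We prove
counterparts of both in the unaveraged model, for jobs of equal power contrast
under a common throttle that never stalls them.
Consider first a stable, strictly proper rational control loop and an
exponential throttle. If the loop's phase lag lies in $(0,\pi)$ at every
positive frequency, then for every fleet, every gain and almost every initial
state, the long-run rms power swing in each compact band of positive frequencies
is $O(\sqrt N)$. If the sine of the lag is negative at some frequency, then at
every small gain suitable large fleets swing at order $N$. For a one-pole loop,
the $O(\sqrt N)$ bound holds for the whole fluctuation and for every throttle
whose log-slope lies in a compact subset of $(0,4)$, provided the rates are
bounded below. These bounds need no rate diversity.
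For pure dead time we prove, in the mean-field limit with a compactly supported
$H^1$ rate density, that every bounded initial density relaxes to the stationary
load once the gain is below a constant times the rate spread. The constant does
not depend on the delay. An exact locked solution shows that this order is
optimal for delays in an explicit attractive window. The sharp constant is not
determined.
\end{abstract}

%==============================================================================
\section{Introduction}\label{sec:intro}

\paragraph{The phenomenon.}
A training job draws high power while it computes and low power while it
communicates. With $N$ independent jobs the total draw fluctuates by about
$\sqrt N$. With $N$ jobs in step it fluctuates by about $N$. Le Roux Tardif
\cite{LRT} identified a mechanism that can select between these outcomes. A
shared power cap slows the computing jobs when the total draw is high, so each
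job's speed depends on the phases of the others.

\paragraph{From the averaged model to the unaveraged one.}
The main results of \cite{LRT}, its Propositions 1--3, concern a
Kuramoto-type approximation of this mechanism. The approximation linearizes the
throttle, assumes weak coupling and nearly equal rates, and averages over an
iteration. The threshold is then computed at $N=\infty$, one harmonic at a time,
near incoherence. The conclusion is that a harmonic is repulsive when the
control loop lags it by less than half a cycle, and that an attractive harmonic
locks once the coupling exceeds a multiple of the rate spread. This leaves open
what a finite fleet does over long times, with all harmonics interacting, at a
coupling that is not small, or after a large disturbance.

\paragraph{The sign is a statement about volume.}
When a job enters its compute phase it slows down, and nearby trajectories are
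compressed. When it leaves, they are stretched. If the throttle is stronger at
exits than at entries, phase-space volume grows. For two-level waveforms this
growth is an exact functional of the aggregate load and the throttle signal. A
bounded phase space cannot expand forever, and this limits the swing that the
fleet can sustain.

\paragraph{Contributions.}
All results concern the unaveraged dynamics, under
Assumptions~\ref{ass:gate} and~\ref{ass:throttle}.
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{An exact sign law at finite $N$.} For rational loops and
exponential throttles of any gain, one inequality constrains the long-run load
spectrum from almost every initial state. It gives a band-by-band $O(\sqrt N)$
bound when the lag stays in $(0,\pi)$. Under a quantitative form of this
condition, mildly curved throttles are covered too
(Theorem~\ref{thm:sign}(i),(ii)).
\item \textbf{A converse.} If the lag has the wrong sign at even one frequency,
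some large fleets lock at every small gain (Theorem~\ref{thm:sign}(iii)). Up to
a marginal case, this characterizes the rational loops that protect all fleets
under exponential throttling (Corollary~\ref{cor:dich}).
\item \textbf{Protection without diversity.} A one-pole loop bounds the whole
fluctuation by $O(\sqrt N)$, for throttles with log-slope in a compact subset of
$(0,4)$ and rates bounded below (Theorem~\ref{thm:pole}). Identical jobs are
allowed. Polling without latency obeys a similar bound on successive readings,
up to a logarithm (Proposition~\ref{prop:poll}).
\item \textbf{A global threshold under dead time.} For the delay equation of
\cite{LRT} in the mean-field limit, with compactly supported $H^1$ rate density,
we prove relaxation from all bounded initial densities at gains below a constant
times the rate spread. We also solve the locked state exactly, for any $N$ and
any throttle depth (Theorem~\ref{thm:delay}). In an explicit delay window the
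two results match in order (Corollary~\ref{cor:order}).
\end{enumerate}

\paragraph{Scope and falsifiability.}
As in \cite{LRT}, there is one power domain, and throttling changes a job's
speed but not its two power levels. We use no data and no simulation. The most
directly testable prediction is \eqref{eq:pole}, whose constant is explicit and
whose left side involves only the aggregate load, its filtered reading and the
throttle curve.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:model} gives the
model and the volume inequality, and Section~\ref{sec:analysis} states the main
results. Sections~\ref{sec:related}--\ref{sec:conclusion} discuss earlier work
and limitations. The proofs are in the appendices.

%==============================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{The averaged sign law}
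Let $\bar\omega$ be the mean rate and $\tau$ the control delay. In the reduced
model of \cite{LRT}, harmonic $m$ has a synchronizing coefficient proportional to
$-\sin(m\bar\omega\tau)$. Put $a_1=-\sin(\bar\omega\tau)$. Proposition 3 there
states that the first-harmonic model has no stable coherent branch if $a_1<0$.
If $a_1>0$, it places the onset at coupling $K_{\mathrm c}=2/(\pi a_1g(0))$,
where $g(0)$ is the peak of the rate density.

\subsection{Loops and their phase lag}\label{sub:loops}
A loop turns a load $x(t)\in[0,1]$ into a reading $y(t)$. An \emph{analog loop}
has transfer function $G=p/q$, where $p,q$ are real polynomials, $q$ is monic of
degree $n$ with all roots in $\{\re s<0\}$, $\deg p<n$ and $G(0)=1$. Its state is
$z=(\xi,\dots,\xi^{(n-1)})\in\R^n$, with
\[
 q(\partial_t)\xi=x,\qquad y=p(\partial_t)\xi .
\]
Let $\Lambda>0$ be minus the sum of the roots of $q$, and let $k=k_+-k_-$ be the
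impulse response. Fix a compact interval $I$ whose interior contains
$[-\int k_-,\int k_+]$. Then $y(t)\in I$ for all large $t$. A \emph{delayed}
analog loop has transfer function $e^{-s\tau}p(s)/q(s)$, again denoted $G$. Set
\begin{equation}\label{eq:D}
 D(\nu)=-\nu\im G(\ii\nu).
\end{equation}
For $\nu>0$, the inequality $D(\nu)>0$ says that the lag at $\nu$ lies in
$(0,\pi)$ modulo $2\pi$. Loops with $D\ge0$ are called negative imaginary
\cite{LP}.

\subsection{Time averages and spectra}
For a bounded real signal $f$ put
$\langle f\rangle=\limsup_{t\to\infty}t^{-1}\int_0^tf$ and
$\|f\|=\langle f^2\rangle^{1/2}$. A \emph{spectrum} of $x$ is a finite positive
even measure $S$ such that, along some $t_j\to\infty$,
\[
 \frac1{t_j}\int_0^{t_j}x(t)x(t+s)\,\dd t\longrightarrow\int e^{\ii\nu s}\,S(\dd\nu)
 \qquad\text{for all }s\ge0 .
\]
Our loads have bounded variation per unit time. By the Arzel\`a--Ascoli and
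Bochner theorems, every sequence $t_j\to\infty$ therefore has a subsequence that
defines a spectrum. Suppose $x$ is passed through two filters $G_1,G_2$, each
with an integrable kernel plus a multiple of the identity. By dominated
convergence, the Hermitian product of the outputs has average
$\int\overline{G_1(\ii\nu)}G_2(\ii\nu)\,S(\dd\nu)$ along that subsequence.

%==============================================================================
\section{From throttled jobs to phase-space volume}\label{sec:model}

\subsection{Standing assumptions and notation}

\begin{assumption}[Two-level jobs of equal contrast]\label{ass:gate}
Job $i$ has a phase $\varphi_i\in\T=\R/2\pi\mathbb Z$, a rate $\omega_i>0$ and a
gate $\chi_i$. The gate is the indicator of a finite union of half-open arcs
covering a fraction $\delta_i\in(0,1)$ of the circle. The job draws power
$P_i^{\mathrm{lo}}+A\chi_i(\varphi_i)$, with $A>0$ common to all jobs.
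\end{assumption}

A \emph{fleet} is any such choice of $N$, rates and gates. A gate made of one arc
is \emph{single-pulse}. The normalized load is
\[
 x=\frac1N\sum_i\chi_i(\varphi_i),\qquad\text{so that}\qquad
 \Ptot=\sum_iP_i^{\mathrm{lo}}+NAx .
\]
An rms swing $O(\sqrt N)$ in $\Ptot$ is a mean square $O(1/N)$ in $x$.

\begin{assumption}[A common throttle without stalls]\label{ass:throttle}
At reading $y$, every computing job has its speed multiplied by $e^{-\beta(y)}$,
where $\beta:\R\to\R$ is nondecreasing and locally Lipschitz.
\end{assumption}

The dynamics are
\begin{equation}\label{eq:model}
 \dot\varphi_i=\omega_i\,e^{-b(t)\chi_i(\varphi_i)},\qquad b(t)=\beta(y(t)).
\end{equation}
Since $\chi_i\in\{0,1\}$, this is exactly the throttling equation
$\dot\varphi_i=\omega_i[1-\eta\chi_ih]$ of \cite{LRT} whenever $\eta h<1$, with
\[
 e^{-\beta(y)}=1-\eta\,h\Bigl(\sum_iP_i^{\mathrm{lo}}+NAy-\Pcap\Bigr).
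\]
The main text of \cite{LRT} takes $y(t)=x(t-\tau)$, and its Appendix E considers
analog loops. We call $\beta'$ the \emph{gain} and write $\bar\kappa$ for the
Lipschitz constant of $\beta$ on $[0,1]$. A throttle is \emph{exponential} if
$\beta'$ is a positive constant on $I$. At duty cycle $\frac12$, the coupling of
\cite{LRT} is $K=2\bar\omega\beta'/\pi^2$ to first order in the throttle depth.

Phases increase strictly. With an analog loop, solutions are thus unique in both
time directions and switch finitely often in bounded time.

\subsection{The coupling mechanism, without averaging}

\begin{proposition}[Volume inequality]\label{prop:vol}
For every analog loop, every fleet, every throttle and Lebesgue-almost every
initial state in $\T^N\times\R^n$,
\begin{equation}\label{eq:vol}
 \langle x\,\dot b\rangle\le\frac{\Lambda}{N}.
\end{equation}
If the initial state is uniformly distributed on $\T^N\times Z$ for a ball $Z$,
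there is $C=C(G,\beta,Z)$ such that for all $t,u>0$,
\begin{equation}\label{eq:tail}
 \Pr\Bigl[\int_0^tx\,\dot b>C+\frac{\Lambda t+u}{N}\Bigr]\le e^{-u}.
\end{equation}
Proof in Appendix~\ref{app:vol}.
\end{proposition}

Up to a boundary term, the jobs expand volume at rate $Nx\dot b$. The loop
contracts it at rate $\Lambda$, whatever the size of the fleet. This imbalance
produces the factor $1/N$. The exceptional null set is unavoidable, because
identical jobs started in phase remain in phase.

%==============================================================================
\section{Analysis}\label{sec:analysis}

\subsection{The exact sign law}

\begin{theorem}[Sign law for the unaveraged fleet]\label{thm:sign}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.1em,itemsep=3pt]
\item Let the loop be analog and let $\beta'\equiv\kappa>0$ on $I$. For every
fleet and almost every initial state, every spectrum of the load satisfies
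\begin{equation}\label{eq:sign}
 \int D(\nu)\,S(\dd\nu)\le\frac{\Lambda}{\kappa N}.
\end{equation}
\item Let the loop be analog with $D(\nu)\ge c\,\nu^2/(1+\nu^4)$ for some $c>0$.
There is $c_G>0$, depending only on $G$ and $I$, such that the conclusion of (i)
holds with $2\Lambda$ in place of $\Lambda$ whenever $\beta\in C^2(I)$,
$\kappa:=\min_I\beta'>0$ and $\max_I|\beta''|\le c_G\kappa$.
\item Let the loop be analog, possibly delayed, with $D(\nu)<0$ for some $\nu$.
There are a compact band $B\subset(0,\infty)$ and constants
$\varepsilon_0,c_0,N_0>0$ with the following property. Suppose that $N\ge N_0$,
$0<\kappa\le\varepsilon_0$, and
\[
 \sup_{y\in I}|\beta(y)-\beta_0-\kappa y|\le\varepsilon_0\kappa
\]
for some constant $\beta_0$. Then there are $N$ single-pulse gates and a nonempty
open set of rates and initial phases for which every spectrum has $S(B)\ge c_0$.
The loop may be initialized by any past load with values in $[0,1]$.
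\end{enumerate}
Proofs in Appendices~\ref{app:sign} and~\ref{app:lock}.
\end{theorem}

Suppose $D>0$ on $(0,\infty)$. Then \eqref{eq:sign} gives
$S(B)\le\Lambda/(\kappa N\min_BD)$ for every compact band
$B\subset(0,\infty)$. The bound involves neither the rates nor the gates.

The hypothesis of (ii) holds for a one-pole lag. It also holds for the damped
second-order node of \cite[Appendix E]{LRT}, for which
\[
 D(\nu)=\frac{2\zeta\tau_g\nu^2}{(1-\tau_g^2\nu^2)^2+4\zeta^2\tau_g^2\nu^2}.
\]
The linear response $h$ of \cite{LRT} has $\beta''=(\beta')^2$. Part (ii)
therefore covers it up to a gain that depends only on $G$ and $I$.

Call an analog loop \emph{protective} if, for each exponential throttle and each
compact band $B\subset(0,\infty)$, there is $C$ such that $S(B)\le C/N$ for all
fleets, almost all initial states and all spectra.

\begin{corollary}[Which loops protect every fleet]\label{cor:dich}
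An analog loop is protective if $D>0$ on $(0,\infty)$, and only if $D\ge0$. After
any positive dead time is added to an analog loop, Theorem~\ref{thm:sign}(iii)
applies to it.
\end{corollary}

\begin{proof}
Sufficiency is part (i). The loop states produced by past loads form a convex
set, which has nonempty interior because the realization in \S\ref{sub:loops} is
controllable. So the initial states in (iii) have positive measure, which gives
necessity. Finally, $\arg(p/q)(\ii\nu)$ converges as $\nu\to\infty$, so
multiplication by $e^{-\ii\nu\tau}$ makes $D$ change sign.
\end{proof}

The fleets constructed in (iii) iterate near a frequency at which $D<0$. For a
very short dead time, this frequency may exceed those of real workloads.

\subsection{The full fluctuation behind a one-pole loop}
At a constant reading $y$, the time-averaged load would be
\begin{equation}\label{eq:X}
 X(y)=\frac1N\sum_ip_i(\beta(y)),\qquad
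 p_i(b)=\frac{\delta_ie^b}{\delta_ie^b+1-\delta_i}.
\end{equation}
We have $p_i'=p_i(1-p_i)\le\frac14$. If $\bar\kappa<4$, the map $X$ is thus a
contraction of $[0,1]$. We call its fixed point $x_*$ the \emph{stationary load}.

\begin{theorem}[The $\sqrt N$ bound without rate diversity]\label{thm:pole}
Let $\tau_1\dot y=x-y$ with $\tau_1>0$. For every fleet, every throttle and almost
every initial state in $\T^N\times[0,1]$,
\begin{equation}\label{eq:pole}
 \bigl\langle\beta'(y)\,(x-y)^2\bigr\rangle\le\frac1N .
\end{equation}
If $\beta'\ge\kappa>0$ on $[0,1]$ and all $\omega_i\ge\omega_{\min}>0$, then
$\|x-X(x)\|^2\le C/N$. If in addition $\bar\kappa<4$, then
\begin{equation}\label{eq:full}
 \|x-x_*\|^2\le\frac CN .
\end{equation}
The constants depend only on $\tau_1$, $\beta$ and $\omega_{\min}$. Proof in
Appendix~\ref{app:pole}.
\end{theorem}

Inequality \eqref{eq:pole} allows rectified and saturating throttles. The number
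$4$ is the limit for uniqueness of $x_*$: if all $\delta_i=\frac12$ and
$\beta(y)=\kappa(y-\frac12)$, then $X$ has three fixed points for $\kappa>4$.

\subsection{Polling without latency}

\begin{proposition}[Sample-and-hold]\label{prop:poll}
Let $y(t)=x_j:=x(j\Delta)$ for $j\Delta\le t<(j+1)\Delta$, and let
$\beta'\ge\kappa>0$ on $[0,1]$. For every $\Delta>0$, every fleet and almost all
initial phases,
\[
 \limsup_{m\to\infty}\frac1m\sum_{j<m}(x_{j+1}-x_j)^2\le\frac{2\log(N+1)}{\kappa N}.
\]
Proof in Appendix~\ref{app:vol}.
\end{proposition}

Sample-and-hold is listed in \cite{LRT} among the elements that can reverse the
sign. The proposition shows that, acting alone, it sustains no macroscopic swing
between readings, however long the polling interval. It says nothing about a
swing whose period divides $\Delta$.

\subsection{Critical coupling under pure dead time}
Now let $y(t)=x(t-\tau)$ with $\tau>0$, and let the gates be single-pulse. In the
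mean-field model all jobs share one gate $\chi$ of duty cycle $\delta$. Their
rates have density
\[
 g(\omega)=\frac1{\gamma\bar\omega}\,
 g_0\Bigl(\frac{\omega-\bar\omega}{\gamma\bar\omega}\Bigr),\qquad 0<\gamma\le\tfrac12,
\]
where $g_0\in H^1(\R)$ is a probability density supported in $[-1,1]$. It need
not be symmetric or unimodal. The probability density $f(t,\cdot,\omega)$ of the
phases at rate $\omega$ is transported by \eqref{eq:model}:
\begin{equation}\label{eq:kin}
 \partial_tf+\omega\,\partial_\varphi\bigl(e^{-\beta(x(t-\tau))\chi}f\bigr)=0,
 \qquad x=\iint\chi fg\,\dd\varphi\,\dd\omega .
\end{equation}
The data are a bounded initial density and a continuous history
$x:[-\tau,0]\to[0,1]$. Characteristics and the method of steps determine the
solution.

\begin{theorem}[Global relaxation and exact locking]\label{thm:delay}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.1em,itemsep=3pt]
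\item There is an absolute constant $c>0$ with the following property. If
\[
 \bar\kappa\le c\,\gamma/\|g_0\|_{H^1},
\]
then for all $\tau$, all $\delta$ and all data, the solution of \eqref{eq:kin}
satisfies $\int_0^\infty(x-x_*)^2\,\dd t<\infty$ and $x(t)\to x_*$. The phase
distribution $\int fg\,\dd\omega$ converges weakly to the density proportional to
$e^{\beta(x_*)\chi}$.
\item Consider a finite fleet or the mean-field model, with
$\lambda:=e^{\beta(0)-\beta(1)}<1$. Let $W_i=2\pi\delta_ie^{\beta(0)}/\omega_i$ be
the compute work of job $i$, measured as time at reading $0$. Let
$d_i=2\pi(1-\delta_i)/\omega_i$ be its communication time. Given $W,d>0$, put
\[
 \ell=W-\lambda(\tau-d),\qquad \mu=\min(\tau-d,\ \ell,\ d-\ell).
\]
Suppose $\mu>0$ and $|W_i-W|,|d_i-d|\le(1-\lambda)\mu/12$ for all $i$. Start with
$x\equiv1$ on $[-\tau,0]$ and at most $\lambda\mu/3$ of work left to each job.
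Then the fleet proceeds forever in rounds of one iteration per job. In each round
$x$ equals $0$ for a time at least $\mu$, and equals $1$ for a time at least
$\mu$. The times $e_i,e_i^+$ at which job $i$ stops computing in successive
rounds obey
\begin{equation}\label{eq:return}
 e_i^+-e_j^+=\lambda(e_i-e_j)+(W_i-W_j)+\lambda(d_i-d_j).
\end{equation}
\end{enumerate}
Proofs in Appendices~\ref{app:damp} and~\ref{app:exact}.
\end{theorem}

For $W=d=T/2$, the condition $\mu>0$ reads $T/2<\tau<T/2+T/(2\lambda)$. This
locking window opens at the critical delay $T/2$ of \cite{LRT} for every throttle
depth, with $T$ the period at reading $0$.

\begin{corollary}[Order of the global threshold]\label{cor:order}
Fix $g_0$, $\delta$, $T=2\pi/\bar\omega$ and a delay with
$\max(\delta,1-\delta)\,T<\tau<T$. Take $\beta(y)=\kappa y$. Let
$\kappa_{\mathrm c}(\gamma)$ be the infimum of the gains $\kappa>0$ at which some
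solution of \eqref{eq:kin} has a load that does not converge. There are
$c_1,c_2>0$ such that $c_1\gamma\le\kappa_{\mathrm c}(\gamma)\le c_2\gamma$ for all
small $\gamma$.
\end{corollary}

\begin{proof}
The lower bound is part (i). In (ii) take $W=\delta T$ and $d=(1-\delta)T$. As
$\kappa\to0$, we have $1-\lambda\sim\kappa$ and
$\mu\to\min(\tau-d,T-\tau,\tau-W)>0$. Also $|W_i-W|,|d_i-d|\le2\gamma T$. So (ii)
applies at $\kappa=c_2\gamma$, for $c_2$ large and $\gamma$ small.
\end{proof}

%==============================================================================
\section{Related work}\label{sec:related}

\paragraph{Throttled fleets.}
The model, the role of the gate and the averaged sign law are due to \cite{LRT}.
So is the observation that a second-order node is repulsive in the averaged
model. The sequel \cite{LRT2} studies memoryless sharing among identical
checkpointing jobs and finds determinant one on one branch of a return map. That
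is the closest precursor of Proposition~\ref{prop:vol}. Equations of a form
similar to \eqref{eq:model} occur in cell-cycle models, where clusters have been
analysed event by event \cite{YFBMB}. Appendix~\ref{app:exact} is an argument of
that kind.

\paragraph{Stability of incoherence.}
For sinusoidal coupling without delay, Dietert \cite{D} proved square
integrability of the order parameter for large data, below an explicit
threshold. See \cite{DF} for a survey. The delayed sinusoidal model goes back to
\cite{YS}, and \cite{Shu} proves linear stability of its incoherent state.
General coupling functions have been treated near incoherence \cite{Chiba}.
Theorem~\ref{thm:delay}(i) allows large data, arbitrary delay and infinitely many
harmonics together, without averaging. We know of no earlier result that does so.
Its proof was suggested by Dietert's energy, which relies on the coupling being
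sinusoidal. We replace that energy by an entropy and a pair-interaction
functional of Bony's type \cite{Bony}, and compare the two through the
Lebedev--Milin inequality \cite{OPS}.

\paragraph{Entropy and control.}
That a bounded system cannot expand volume on average is the principle behind
Ruelle's positivity of entropy production \cite{R}. Monotonicity of entropy in the
kinetic Kuramoto equation appears in \cite{BCM}. The link between the sign of
$\im G$ and that of $\int x\dot y$ is standard in control \cite{A,LP}, as is the
calculus of quadratic differential forms used in Appendix~\ref{app:sign}
\cite{WT}. The counting in Proposition~\ref{prop:poll} follows the idea of
data-rate theorems \cite{NE}. What we add is the identification of
$N\int x\,\dd b$ with the volume growth of a throttled fleet, and the finite-$N$
bounds and converse built on it.

%==============================================================================
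\section{Discussion}\label{sec:discussion}

\paragraph{Loop shape as a lever.}
No pure delay repels every harmonic, and \cite{LRT} concluded that only rate
diversity protects all of them. Theorem~\ref{thm:pole} supplies a second remedy
within the model, namely a one-pole loop without dead time. With pure dead time,
Theorem~\ref{thm:delay}(i) shows that enough diversity protects the mean-field
fleet against disturbances of any size. Hysteresis cannot extend below that gain.

\paragraph{Congestion.}
The gain $4$ corresponds to $K=8\bar\omega/\pi^2\approx0.81\,\bar\omega$. The
simulations of \cite{LRT} lose the repulsive behaviour between
$K=0.6\,\bar\omega$ and $K=1.2\,\bar\omega$. This suggests that a loss of static
stability contributes to that failure. We have not proved this.

\paragraph{Limits.}
The $O(\sqrt N)$ results are upper bounds on time averages, and their constants
grow as the gain tends to zero. Beyond one pole we obtain them band by band.
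Corollary~\ref{cor:dich} does not settle loops for which $D\ge0$ has a zero in
$(0,\infty)$. Theorem~\ref{thm:delay}(i) is a mean-field statement and excludes
Lorentzian tails. We determine neither the sharp constant in the threshold nor
the order of the transition. Unequal power contrasts and throttles that stall a
job are outside our assumptions.

%==============================================================================
\section{Conclusion}\label{sec:conclusion}
For analog loops and exponential throttles, the averaged sign law has the exact
finite-$N$ form \eqref{eq:sign}. Up to a marginal case, the sign of
$\im G(\ii\nu)$ decides whether such a loop protects every fleet. Under pure dead
time in the window of Corollary~\ref{cor:order}, the global mean-field threshold
has the order of the rate spread. Its sharp constant, a finite-$N$ version of it,
and fleets of unequal jobs remain open.

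%==============================================================================
\appendix

\section{The volume inequality}\label{app:vol}

\paragraph{The Jacobian.}
Between switchings $x$ is constant. The state $z$ then solves a linear equation
whose matrix has trace $-\Lambda$, and each phase is translated by an amount that
depends only on $z$. So volume contracts at rate $\Lambda$.

Suppose job $i$ alone switches, and $\chi_i$ jumps by $\Delta\chi_i=\pm1$. On each
side of the switching face, the volume element is the product of the area element
of the face, the time element and the normal speed $\dot\varphi_i$. The crossing
therefore multiplies volume by the ratio of the two normal speeds, which is
$e^{-b\,\Delta\chi_i}$.

Simultaneous switchings occur only for a null set of initial states. Indeed, with
$x$ frozen and $z$ given, the time for job $i$ to reach its next face is strictly
monotone in $\varphi_i$. Ties at the first switching are thus null by Fubini's
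theorem. The flow up to a rational time between two switchings preserves null
sets in both directions, so induction excludes later ties.

The time-$t$ map is consequently injective, and almost everywhere it has Jacobian
$J_t$ with
\begin{equation}\label{eq:J}
 \log J_t=-\Lambda t-N\int_{(0,t]}b\,\dd x
 =-\Lambda t+N\int_0^tx\,\dot b-N\,[xb]_0^t .
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:vol}.}
Since $0\le x\le1$, trajectories from $\T^N\times Z$ stay in $\T^N\times Z'$, where
the ball $Z'$ depends only on $G$ and $Z$. The mean of $J_t$ over $\T^N\times Z$
is therefore at most $|Z'|/|Z|$. Moreover $b$ is bounded by a constant depending
only on $G,\beta,Z$. Markov's inequality and \eqref{eq:J} give \eqref{eq:tail}.
Apply it at integers $t\ge2$ with $u=2\log t$, and use the Borel--Cantelli lemma.
Since $x\dot b$ is bounded, \eqref{eq:vol} follows almost everywhere on
$\T^N\times Z$. Exhaust $\R^n$ by balls. \qed

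\paragraph{Proof of Proposition~\ref{prop:poll}.}
Partition $\T^N$ according to the readings $x_0,\dots,x_{m-1}$. There are at most
$(N+1)^m$ parts. On each part $b$ is a fixed function on $[0,m\Delta)$, so the
time-$m\Delta$ map is the restriction of a bijection of $\T^N$. As above, its
Jacobian satisfies
\[
 \log J_m=-N\sum_{j<m}\beta(x_j)(x_{j+1}-x_j).
\]
The mean of $J_m$ over $\T^N$ is at most $(N+1)^m$. Markov's inequality and
Borel--Cantelli give $\limsup m^{-1}\log J_m\le\log(N+1)$ almost everywhere.

Let $F$ be a primitive of $\beta$. Since $F''\ge\kappa$,
\[
 -\beta(x_j)(x_{j+1}-x_j)\ge\tfrac\kappa2(x_{j+1}-x_j)^2-F(x_{j+1})+F(x_j).
\]
Sum over $j$. The terms in $F$ telescope to a bounded quantity. \qed

\section{From volume to the spectrum}\label{app:sign}

\paragraph{Proof of Theorem~\ref{thm:sign}(i).}
Fix a trajectory satisfying \eqref{eq:vol} and a spectrum $S$. All averages are
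taken along the sequence defining $S$. Up to an exponentially small transient,
$\dot y$ is the output of the filter $sG(s)$. So $x\dot y$ has average
$\int\re(\ii\nu G(\ii\nu))\,\dd S=\int D\,\dd S$. Since $\dot b=\kappa\dot y$ for large
$t$, \eqref{eq:sign} follows. \qed

\paragraph{Proof of Theorem~\ref{thm:sign}(ii).}
Write $q(s)-p(s)=s\,u(s)$ and $w=\dot\xi$. Then $x-y=u(\partial_t)w$ and
$\dot y=p(\partial_t)w$, and both polynomials have degree at most $n-1$.

Integrate each product $w^{(a)}w^{(a')}$ by parts repeatedly. Up to a total
derivative, it equals $0$ if $a+a'$ is odd, and
$(-1)^{(a-a')/2}(w^{((a+a')/2)})^2$ if $a+a'$ is even. Hence
\[
 (x-y)\dot y=\sum_{j<n}c_j\,(w^{(j)})^2+\dot V,\qquad
 \sum_{j<n}c_j\nu^{2j}=\re\bigl[u(-\ii\nu)p(\ii\nu)\bigr]
 =\frac{|q(\ii\nu)|^2D(\nu)}{\nu^2},
\]
where $V$ is a quadratic form in $w,\dots,w^{(n-2)}$.

By the hypothesis on $D$, the polynomial $\sum c_j\nu^{2j}$ is positive on $\R$ and
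has degree at least $2n-4$. It therefore dominates a constant multiple of
$\nu^{2j}$ whenever $c_j\ne0$ or $j\le n-2$. The average of $(w^{(j)})^2$ is
$\int\nu^{2j+2}|q(\ii\nu)|^{-2}\,\dd S$. For these $j$ it is at most
$C\int D\,\dd S$. The average of $\sum c_j(w^{(j)})^2$ is exactly $\int D\,\dd S$.

Now $x\dot b=y\dot b+\beta'(y)(x-y)\dot y$, and $y\dot b$ is the derivative of a
bounded function. For large $t$, up to derivatives of bounded functions,
\[
 x\dot b=\kappa\sum_jc_j(w^{(j)})^2+(\beta'(y)-\kappa)\sum_jc_j(w^{(j)})^2
 -\beta''(y)\,\dot y\,V .
\]
Here $|\beta'(y)-\kappa|\le|I|\max_I|\beta''|$, and $|\dot y|$ is eventually bounded
by a constant depending only on $G$. Thus \eqref{eq:vol} gives
\[
 \Bigl(\kappa-C\max_I|\beta''|\Bigr)\int D\,\dd S\le\frac\Lambda N,\qquad C=C(G,I).
\]
Take $c_G=1/(2C)$. \qed

\section{A locked fleet for every loop with the wrong sign}\label{app:lock}
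We prove Theorem~\ref{thm:sign}(iii). Identical jobs need not work, because their
repulsive harmonics may outweigh a weakly attractive one. We use nested pulses
whose sum is nearly sinusoidal.

Stretch each compute arc by $e^{\beta_0}$ and rescale the circle. This replaces
$\beta$ by $\beta-\beta_0$ and changes rates and duty cycles bijectively, so we
may assume $\beta_0=0$. Constants below do not depend on $N$ or $\kappa$.

\paragraph{Step 1: the frequency.}
The function $\im G(\ii\nu)/\nu$ is positive at some $\nu_1>0$ and is
$O(\nu^{-2})$ at infinity. Let $\nu_0$ be its largest maximizer on
$[\nu_1,\infty)$, and rescale time so that $\nu_0=1$. The numbers
$h_m=\im G(\ii m)/m$ then satisfy
\[
 \sum_{m\ge1}|h_m|<\infty,\qquad h_1>0,\qquad h_1>\sup_{m\ge2}h_m .
\]

\paragraph{Step 2: the job types.}
For $1\le l<L$ let $\psi_l=\pi l/L$, and let $\chi^l$ be the indicator of
$[-\psi_l,\psi_l)$. The periodic response of the loop to this gate is
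\[
 Y_l(\theta)=\int_0^\infty k(s)\chi^l(\theta-s)\,\dd s
 =\frac{\psi_l}\pi+\frac2\pi\sum_{m\ge1}\frac{\sin m\psi_l}{m}
 \re\bigl[G(\ii m)e^{\ii m\theta}\bigr].
\]
It is Lipschitz, because $|k(s)|\le Ce^{-cs}$. The function
$\Gamma_{ll'}(u)=\frac1{2\pi}\int_{-\psi_l}^{\psi_l}Y_{l'}(\theta+u)\,\dd\theta$ is
therefore $C^1$, and
\[
 \mathsf C_{ll'}:=-\Gamma_{ll'}'(0)
 =\frac2{\pi^2}\sum_{m\ge1}h_m\sin m\psi_l\,\sin m\psi_{l'} .
\]

The vectors $s_m=(\sin m\psi_l)_l$ with $1\le m<L$ are orthogonal, with squared
length $L/2$. Also $s_{m'}=\pm s_m$ if $m'\equiv\pm m\pmod{2L}$, and $s_{m'}=0$ if
$L$ divides $m'$. Hence $\mathsf Cs_m=\mu_ms_m$ for $1\le m<L$, where
\[
 \Bigl|\frac{\pi^2}L\mu_m-h_m\Bigr|\le\sum_{m'>L}|h_{m'}| .
\]
Fix $L$ so large that $\mu_1>0$ and $\mu_1>\mu_m$ for $1<m<L$. Let $w$ be the
probability vector proportional to $s_1$. Its entries are positive and
$\mathsf Cw=\mu_1w$. Assign types $l(i)$ to the jobs in proportions $w^N$, with
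$w^N\to w$.

\paragraph{Step 3: linear contraction.}
Define $(\mathsf Ju)_i=N^{-1}\sum_j\mathsf C_{l(i)l(j)}(u_j-u_i)$. This matrix acts
separately on the type means and on the deviations from them. It multiplies
deviations within type $l$ by $-(\mathsf Cw^N)_l$, which tends to $-\mu_1w_l<0$.

Its action on the means tends to $(\mathsf C-\mu_1)\mathsf W$, where
$\mathsf W=\operatorname{diag}(w)$. This limit is similar to the negative
semidefinite matrix $\mathsf W^{1/2}(\mathsf C-\mu_1)\mathsf W^{1/2}$, and its kernel
consists of the constants. Modulo constants it has a strict quadratic Lyapunov
function, which persists under small perturbations. Write
$\osc u=\max_iu_i-\min_iu_i$. For large $N$ and small $\kappa$ we obtain
\begin{equation}\label{eq:contr}
 \osc\bigl((1+2\pi\kappa\mathsf J)^mu\bigr)\le Ce^{-c\kappa m}\osc u\qquad(m\ge0).
\end{equation}

\paragraph{Step 4: the true dynamics.}
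Take any rates with
\[
 \Bigl|\omega_i-1-\kappa\sum_{l'}w^N_{l'}\Gamma_{l(i)l'}(0)\Bigr|<\varepsilon_0\kappa,
\]
and write $\varphi_i=t+u_i$. Since $y(t)=\int_0^\infty k(s)x(t-s)\,\dd s\in I$ and
$\kappa\le\varepsilon_0\le1$,
\[
 \dot u_i=\omega_i-1-\kappa\,\chi^{l(i)}(t+u_i)\,y+O(\varepsilon_0\kappa)=O(\kappa).
\]
In the integral for $y(t)$, replace $u_j(t-s)$ by $u_j(t)$. For $s\le t$ in
$[m,m+1]$, this changes the gate of job $j$ only on a set of measure
$O(\kappa(m+1))$. The decay of $k$ gives
\begin{equation}\label{eq:freeze}
 y(t)=\frac1N\sum_jY_{l(j)}(t+u_j(t))+O(\kappa+e^{-ct}).
\end{equation}
Put $u^m=u(2\pi m)$. Integrate over one period, freezing $u$ in the same way:
\[
 u_i^{m+1}-u_i^m=2\pi\Bigl[\omega_i-1-\frac\kappa N\sum_j
 \Gamma_{l(i)l(j)}(u_j^m-u_i^m)\Bigr]+O\bigl(\kappa(\varepsilon_0+e^{-cm})\bigr).
\]
As long as $\osc u^m\le\rho$, this reads
\[
 u^{m+1}=(1+2\pi\kappa\mathsf J)u^m+\kappa E^m,\qquad
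 \max_i|E_i^m|\le o(\rho)+C(\varepsilon_0+e^{-cm}).
\]
Suppose $\osc u^{m'}\le\rho$ for all $m'<m$. Summing with \eqref{eq:contr} gives
\[
 \osc u^m\le C\osc u^0+o(\rho)+C\varepsilon_0 .
\]
Choose $\rho$ small, and then $\osc u^0$ and $\varepsilon_0$ so small that the
right side is below $\rho$. By induction, $\osc u(t)\le\rho+O(\kappa)$ for all
$t\ge0$.

\paragraph{Step 5: the swing.}
Let $B=[\frac12,\frac32]$. Choose a Schwartz function $\varrho$ whose Fourier
transform is supported in $B$, with $|\hat\varrho|\le1=\hat\varrho(1)$. The argument
for \eqref{eq:freeze} gives, as $t\to\infty$,
\[
 (\varrho*x)(t)=\frac1{\pi N}\sum_j\sin\psi_{l(j)}\,e^{\ii\varphi_j(t)}+O(\kappa)+o(1).
\]
If $\rho$ and $\varepsilon_0$ were chosen small enough, the modulus eventually
exceeds $\sin(\pi/L)/(2\pi)$. Hence
$S(B)\ge\int|\hat\varrho|^2\,\dd S\ge\sin^2(\pi/L)/(4\pi^2)$. \qed

\section{The one-pole loop}\label{app:pole}
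We prove Theorem~\ref{thm:pole}. Here $\Lambda=1/\tau_1$ and
\[
 x\dot b=y\dot b+\beta'(y)(x-y)^2/\tau_1
\]
almost everywhere, the last product being read as $0$ where $x=y$. The term
$y\dot b$ is the derivative of a bounded function. So \eqref{eq:vol} is
\eqref{eq:pole}. If $\beta'\ge\kappa$, it follows that
\begin{equation}\label{eq:fast}
 \|x-y\|+\|\dot y\|+\|\dot b\|\le CN^{-1/2}.
\end{equation}
It remains to control the low frequencies.

\paragraph{A low-pass filter.}
Fix a real Schwartz function $\varrho$ with integral $1$ and Fourier transform
supported in $[-1,1]$. Let $\Pi$ be convolution with $\nu_0\varrho(\nu_0t)$, where
$\nu_0$ is chosen below. Bounded signals are extended boundedly to $t<0$, and the
choice of extension does not affect $\|\cdot\|$. Minkowski's inequality and
Fatou's lemma give $\|k*f\|\le\|k\|_{L^1}\|f\|$. For bounded Lipschitz $f$ we deduce
\begin{equation}\label{eq:bern}
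 \|\Pi\dot f\|\le C_1\nu_0\|\Pi f\|,\qquad \|f-\Pi f\|\le C_1\nu_0^{-1}\|\dot f\| .
\end{equation}
For the first bound, reproduce $\Pi f$ by convolution with a rescaled Schwartz
function whose transform is $1$ on $[-\nu_0,\nu_0]$, and differentiate that
function. For the second, use $\|f-f(\cdot-s)\|\le|s|\,\|\dot f\|$.

\paragraph{One job at low frequency.}
Fix $i$. Let $m_b$ be the probability measure on $\T$ with density proportional to
$e^{b\chi_i}$. Consider functions $F(\varphi,b)$ on $\T\times\beta([0,1])$ with
$\int F\,\dd m_b=0$ for each $b$. Require $F$ and $\partial_bF$ to be bounded, and
continuous away from the switching points. Put $|F|_*=\sup|F|+\sup|\partial_bF|$.

For such an $F$ define
\[
 U(\varphi,b)=\frac1{\omega_i}\int_0^\varphi F(\varphi',b)\,e^{b\chi_i(\varphi')}\,\dd\varphi'-U_0(b),
\]
with $U_0$ chosen so that $\int U\,\dd m_b=0$. The function $U$ is periodic because
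$F$ has mean zero. It belongs to the same class, and $|U|_*\le C_2|F|_*$ with
$C_2=C_2(\beta,\omega_{\min})$. Along the trajectory $(\varphi_i(t),b(t))$,
\[
 F=\frac{\dd U}{\dd t}-\partial_bU\,\dot b .
\]
Let $M$ be the supremum of $\|\Pi F\|$ over $|F|_*\le1$, with $F$ evaluated along
the trajectory. It is finite. By \eqref{eq:bern},
$M\le C_1C_2\nu_0M+C\|\dot b\|$. Choosing $\nu_0=1/(2C_1C_2)$ gives
$M\le C\|\dot b\|$.

\paragraph{Conclusion.}
Apply this to $F=\chi_i-p_i(b)$ and average over $i$. With \eqref{eq:fast} we get
$\|\Pi(x-X(y))\|\le CN^{-1/2}$. Put $Z=y-X(y)$. Then
$\|\Pi Z\|\le CN^{-1/2}$ and $\|\dot Z\|\le CN^{-1/2}$, again by \eqref{eq:fast}.
The second bound in \eqref{eq:bern} gives $\|Z\|\le CN^{-1/2}$. As $X$ is
Lipschitz, $\|x-X(x)\|\le CN^{-1/2}$. If $\bar\kappa<4$, then
$|x-x_*|\le|x-X(x)|/(1-\bar\kappa/4)$, which proves \eqref{eq:full}. \qed

\section{Global relaxation under dead time}\label{app:damp}
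We prove Theorem~\ref{thm:delay}(i).

\paragraph{Normalization.}
Since $\|g_0\|_{H^1}\ge2^{-1/2}$, we may assume $\bar\kappa\le1/20$. Use the phase
$\theta\in\R/\mathbb Z$ with $\dd\theta\propto e^{\beta(x_*)\chi}\dd\varphi$, and rescale
time. This reduces us to $\beta(x_*)=0$, $\chi=\mathbf 1_{[0,x_*)}$ and rates in
$[1-\gamma,1+\gamma]$. The equation becomes
\[
 \partial_tf+\omega\,\partial_\theta(vf)=0,\qquad v=e^{-b\chi},\qquad
 b(t)=\beta(x(t-\tau)),\qquad |b|\le\bar\kappa .
\]
Extend $\beta$ from $[0,1]$ to $\R$ with the same Lipschitz constant.

Below, $C$ is an absolute constant. The constant $C_0$ may depend on the solution
and on all parameters, but not on the horizon $t_1$ or on the normalized weight
$a$ introduced later.

Along a characteristic, $f$ is multiplied by $e^{b}$ on entering the compute arc
and by $e^{-b}$ on leaving it, and is otherwise constant. There are at most
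$2+3e^{\bar\kappa}t$ switchings by time $t$. Hence
\begin{equation}\label{eq:growth}
 \sup f(t)\le C_0e^{t/4}.
\end{equation}
The fluxes through the ends of the arc obey the same bound, so $x$ is locally
Lipschitz for $t\ge0$. After shifting the time origin by $\tau$, it is locally
Lipschitz on $[-\tau,\infty)$.

\paragraph{Weights.}
A \emph{weight} is a function $a(\omega)=\gamma^{-1}a_0((\omega-1)/\gamma)$ with
$a_0\in H^1(\R)$ real and supported in $[-1,1]$. Put $|a|_*=\|a_0\|_{H^1}$ and
\[
 \rho_a(t,\theta)=\int a\,(f-1)\,\dd\omega,\qquad m_a(t)=\int\chi\rho_a\,\dd\theta .
\]
In particular $m_g=x-x_*$. Define
\[
 \mathcal Ha(\omega)=\mathrm{p.v.}\!\int\frac{a(\omega')}{\omega-\omega'}\,\dd\omega',
 \qquad a^\sharp=a\,\mathcal H(\omega a).
\]
The space $H^1(\R)$ is an algebra. The operator $\mathcal H$ is bounded on it and
commutes with translations and dilations. Therefore
\begin{equation}\label{eq:alg}
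 \|a\|_{L^1}+|\omega a|_*\le C|a|_*,\qquad
 |a^2|_*+|a^\sharp|_*\le C\gamma^{-1}|a|_*^2 .
\end{equation}

\paragraph{Step 1: entropy.}
The Lebedev--Milin inequality (see \cite{OPS}) states that, for a real
trigonometric polynomial $u$ of mean zero,
\[
 \log\int_0^1e^u\,\dd\theta\le\sum_{j\ge1}j\,|\hat u_j|^2 .
\]
For a probability density $f$, Jensen's inequality gives
$\Ent f:=\int f\log f\ge\int uf-\log\int e^u$. Take $\hat u_j=\hat f_j/|j|$ for
$0<|j|\le J$ and let $J\to\infty$. This yields
\begin{equation}\label{eq:LM}
 \sum_{j\ge1}\frac{|\hat f_j|^2}{j}\le\Ent f .
\end{equation}
Put $E_a(t)=\int a^2\,\Ent f(t,\cdot,\omega)\,\dd\omega$. Along characteristics
$\log f$ jumps by $b$ at entries and by $-b$ at exits. Hence
\begin{equation}\label{eq:ent}
 E_a(t)=E_a(0)+\int_0^tb\,\dot m_{a^2}.
\end{equation}

\paragraph{Step 2: pair interactions.}
Let $\Phi$ be the mean-zero primitive of $f-1$ in $\theta$. It is locally
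Lipschitz in $(t,\theta)$, and $\partial_t\Phi=-\omega(vf-\int vf\,\dd\theta)$. In
this step a prime denotes evaluation at a second rate $\omega'$. Put
\[
 \mathcal B(\omega,\omega')=\int\Phi\,\partial_\theta\Phi'\,\dd\theta
 =\sum_{j\ne0}\frac{\hat f_j\,\overline{\hat f'_j}}{2\pi\ii j}.
\]
Integration by parts, justified by mollification, gives
\begin{equation}\label{eq:pair}
 \partial_t\mathcal B
 =\int(\partial_t\Phi\,\partial_\theta\Phi'-\partial_\theta\Phi\,\partial_t\Phi')\,\dd\theta
 =-(\omega-\omega')\!\int vff'+\omega\!\int vf-\omega'\!\int vf' .
\end{equation}
Let $k_\epsilon(u)=u/(u^2+\epsilon^2)$ and
\[
 Q_\epsilon(t)=\iint aa'\,k_\epsilon(\omega-\omega')\,\mathcal B(\omega,\omega')\,\dd\omega\,\dd\omega'.
\]
Convolution with $k_\epsilon$ has norm at most $\pi$ on $L^2(\R)$. Apply this to
each function $a\hat f_j$ and use \eqref{eq:LM}:
\begin{equation}\label{eq:Q}
 |Q_\epsilon|\le\sum_{j\ge1}\frac1j\int a^2|\hat f_j|^2\,\dd\omega\le E_a .
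\end{equation}

As $\epsilon\to0$, we have $uk_\epsilon(u)\to1$ boundedly and
$k_\epsilon*a\to\mathcal Ha$ in $L^2$. By \eqref{eq:pair} and \eqref{eq:growth},
$\dot Q_\epsilon$ converges, boundedly on bounded time intervals, to
\[
 -\int v\Bigl(\int af\,\dd\omega\Bigr)^2\dd\theta
 +2\iint\omega a\,(\mathcal Ha)\,vf\,\dd\theta\,\dd\omega .
\]
Let $\alpha=\int a$. Then $\omega a\,\mathcal Ha=a^\sharp+\alpha a$, and
symmetrization gives $2\int\omega a\,\mathcal Ha=\alpha^2$. Substitute $f=1+(f-1)$.
The terms $\alpha^2\int v$ and $2\alpha\int v\rho_a$ cancel, and the limit equals
\[
 -\int v\rho_a^2\,\dd\theta+2\int v\rho_{a^\sharp}\,\dd\theta
 =-\int v\rho_a^2\,\dd\theta+2(e^{-b}-1)\,m_{a^\sharp}.
\]
Integrate in time and use \eqref{eq:Q} and \eqref{eq:ent}. For every $t>0$,
\begin{equation}\label{eq:key}
 \int_0^t\!\!\int v\rho_a^2
 \le2E_a(0)+\int_0^t\bigl[\,b\,\dot m_{a^2}+2(e^{-b}-1)\,m_{a^\sharp}\bigr].
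\end{equation}

\paragraph{Step 3: half a derivative in time.}
For $t_1\ge\tau+2$ put $\varpi(t)=\min(t_+,1,e^{t_1-t})$, and define
\[
 M=\sup_{|a|_*\le1}\|\varpi\rho_a\|_{L^2(\dd t\,\dd\theta)},\qquad
 R=\|\varpi b\|_{H^{1/2}(\R)} .
\]
Both are finite by \eqref{eq:growth}.

Let $\Phi_a=\int a\Phi\,\dd\omega$. Then $\partial_\theta\Phi_a=\rho_a$, and
$-\partial_t\Phi_a$ is the mean-zero part of $v\rho_{\omega a}+(v-1)\int\omega a$.
Also $|\dot\varpi|\le\varpi$ for $t\ge1$. By \eqref{eq:alg} and Poincar\'e's
inequality in $\theta$, the $H^1$ norm of $\varpi\Phi_a$ on the cylinder
$\R\times\R/\mathbb Z$ is at most $C|a|_*(M+R+C_0)$.

Now $m_a(t)=\Phi_a(t,x_*)-\Phi_a(t,0)$. Restriction to a line
$\{\theta=\text{const}\}$ maps $H^1$ of the cylinder boundedly to $H^{1/2}(\R)$.
Thus
\begin{equation}\label{eq:trace}
 \|\varpi m_a\|_{H^{1/2}}\le C|a|_*(M+R+C_0).
\end{equation}

\paragraph{Step 4: the response of the fleet.}
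Let $|a|_*\le1$. Average \eqref{eq:key} over $t>t_1$ with density $2e^{2(t_1-t)}$.
This inserts the factor $\min(1,e^{2(t_1-t)})$ into both time integrals. Replacing
that factor by $\varpi^2$ affects only $[0,1]$ and costs at most $C_0$.

Write
\[
 \varpi^2b\,\dot m_{a^2}=(\varpi b)\,\partial_t(\varpi m_{a^2})-\varpi\dot\varpi\,b\,m_{a^2},
\]
and use $|\int u\dot w|\le C\|u\|_{H^{1/2}}\|w\|_{H^{1/2}}$. Since $v\ge\frac12$ and
$|e^{-b}-1|\le2|b|$, the bounds \eqref{eq:alg} and \eqref{eq:trace} give
\[
 M^2\le C\gamma^{-1}R\,(M+R+C_0)+C_0 .
\]
Therefore $M\le C\gamma^{-1}R+C_0$. By \eqref{eq:trace}, the function
$z=\varpi\,(x-x_*)$ satisfies
\begin{equation}\label{eq:gain}
 \|z\|_{H^{1/2}}\le C\|g_0\|_{H^1}\gamma^{-1}R+C_0 .
\end{equation}

\paragraph{Step 5: closing the loop.}
Let $\zeta(t)=\min((t-1)_+,1)$. Define
\[
 F(t,u)=\zeta(t)\,\varpi(t+\tau)\,\beta\bigl(x_*+u/\varpi(t)\bigr)\quad(t>1),
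 \qquad F(t,u)=0\quad(t\le1).
\]
For $t\ge1$ we have $\varpi(t+\tau)\le\varpi(t)$ and $|\dot\varpi|\le\varpi$. Since
$\beta(x_*)=0$, it follows that
\[
 |F|\le\bar\kappa|u|,\qquad|\partial_uF|\le\bar\kappa,\qquad|\partial_tF|\le3\bar\kappa|u|.
\]
The squared $H^{1/2}$ norm is equivalent to
\[
 \|u\|_{L^2}^2+\iint_{|t-s|\le1}\frac{|u(t)-u(s)|^2}{|t-s|^2}\,\dd t\,\dd s .
\]
Hence $\|F(\cdot,z)\|_{H^{1/2}}\le C\bar\kappa\|z\|_{H^{1/2}}$, with $C$ independent of
$\tau$.

The difference $(\varpi b)(t+\tau)-F(t,z(t))$ equals
$(1-\zeta(t))(\varpi b)(t+\tau)$. It is Lipschitz, supported in $[-\tau,2]$ and
independent of $t_1$. With \eqref{eq:gain} we conclude that
\[
 R\le C\bar\kappa\,\|g_0\|_{H^1}\gamma^{-1}R+C_0 .
\]
If the absolute constant $c$ is small, the coefficient of $R$ on the right is at
most $\frac12$. Then $R$ and $M$ are bounded uniformly in $t_1$.

Let $t_1\to\infty$. We obtain $\int_0^\infty\!\int\rho_g^2<\infty$, and hence
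$x-x_*\in L^2(0,\infty)$. Each Fourier coefficient of $\rho_g$ is square integrable
in time. It is also Lipschitz in time, because the velocities are bounded, so it
tends to zero. The phase distribution thus converges weakly to $\dd\theta$. This
limit has no atoms, so $x(t)\to x_*$. \qed

\section{The exact locked state}\label{app:exact}
We prove Theorem~\ref{thm:delay}(ii). Put $\rho=\mu/3$ and
$\sigma=(1-\lambda)\mu/12$. Work is done at the common speed
$v(t)=e^{\beta(0)-\beta(x(t-\tau))}\in[\lambda,1]$. We show by induction that each
round has the following property, where $a=\inf_ie_i$:
\begin{equation}\label{eq:ind}
 e_i\in[a,a+\rho]\ \text{ for all }i,\qquad
 x=1\ \text{ on }[a-(\tau-d)-\sigma,\ a).
\end{equation}
The initial data give this for the first round.

Assume \eqref{eq:ind}. Job $i$ resumes computing at time
$e_i+d_i\in[a+d-\sigma,\ a+d+\rho+\sigma]$, which precedes $a+\tau$. In particular
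$x=0$ on $[a+\rho,\ a+d-\sigma)$. Shifting by $\tau$, we find
\[
 v=\lambda\ \text{ on }[a+d-\sigma,\ a+\tau),\qquad
 v=1\ \text{ on }[a+\tau+\rho,\ a+\tau+d-\sigma).
\]
Let $V=\int_{a+\tau}^{a+\tau+\rho}v\in[0,\rho]$. This number is the same for all
jobs. The work left to job $i$ at time $a+\tau+\rho$ is
\[
 \ell_i=W_i-\lambda(a+\tau-e_i-d_i)-V,\qquad|\ell_i-\ell|\le2\sigma+\rho\le\mu/2 .
\]
Thus $\ell_i>0$ and $\rho+\ell_i<d-\sigma$. Every job finishes while $v=1$, at
time $e_i^+=a+\tau+\rho+\ell_i$. Subtracting gives \eqref{eq:return}.

The new finishing times have spread at most $\lambda\rho+4\sigma=\rho$. Their
infimum satisfies $a^+\ge a+\tau+\ell-2\sigma$, so
\[
 a^+-(\tau-d)-\sigma\ge a+d+\ell-3\sigma\ge a+d+\rho+\sigma .
\]
All jobs have resumed by that time, and none finishes before $a^+$. This is
\eqref{eq:ind} for the next round.

Finally, $x=1$ for a time at least $\tau-d\ge\mu$ in each round. Since $d\ge2\mu$,
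we also have $x=0$ for a time at least $d-\rho-\sigma\ge\mu$. The argument never
used that the set of jobs is finite. \qed

%==============================================================================
\end{document}
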